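# How Far Plug-in Treatment Rules Can Be Improved

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirano and Porter show that, in regular models with two treatments, plugging in an efficient estimate is locally asymptotically minmax for regret. We drop regularity, assume only bounded welfare contrasts, and compare the best (possibly randomized) estimator with rules tailored to the planner's treatment costs. With two treatments, one estimator attains 21 times the minmax regret at every cost simultaneously, up to an arbitrarily small additive error. The factor cannot be reduced below 3/2. With $K$ alternatives to the status quo, and regret maximized over costs, the largest possible factor lies between $K$ and $84K$. For random samples with regret of order $n^{-1/2}$, the largest asymptotic factor is of order $\sqrt{\log K}$. The factor is unbounded in $K$ even in Gaussian shift models with linear welfare, if the parameter set may be nonconvex.

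## 1 Introduction

An empirical study of a treatment usually ends with an estimate of its effect. A planner who reads the study subtracts her own cost and adopts the treatment if the remainder is positive. Manski (2004) argued that such procedures should be judged by their welfare regret. Hirano and Porter showed that they pass this test in regular models: the sign of an efficient estimate of a smooth welfare contrast is locally asymptotically minmax. Subtracting a constant preserves smoothness, so the same estimator serves every cost.

This paper asks how much can be gained by abandoning the plug-in form when the model is not regular, or when there are several treatments. At a single cost the question is empty, since any decision is the sign of some statistic. It has content when one estimate must serve planners with different costs. We therefore compare the best estimator that does not depend on costs with the best rule that does. Apart from boundedness of the welfare contrasts, our upper bounds need no smoothness, convexity or identification.

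With two treatments, the gain is at most a constant. In every experiment, one estimator comes within a factor 21 of minmax regret at each cost, up to an arbitrarily small additive error. A three-state example shows that a factor approaching 3/2 can be lost.

With $K$ alternatives to the status quo, we compare worst cases over costs, and the gain is no longer bounded. Its largest possible value lies between $K$ and $84K$. For random samples with root-$n$ regret, its largest asymptotic value is of order $\sqrt{\log K}$. A plug-in rule can need of order $\log K$ times as many observations to come within a constant factor of minmax regret, and that many always suffice. Finally, a gain of order at least $(\log K)^{1/4}$ occurs in a Gaussian shift model with linear welfare and a nonconvex parameter set.

Earlier comparisons of this kind concern particular estimators in particular models. Manski (2021) studies the regret of treating point estimates as if they were true. Yata (2021) and Ishihara and Kitagawa (2021) compare minmax regret rules with rules based on minmax mean squared error estimators under partial identification. Masten (2023) and Joo (2025) show that choosing the largest sample mean need not be minmax with three or more treatments. Our lower bounds hold for every estimator, including posterior means, shrinkage estimators and lower confidence bounds. To our knowledge, the worst case over all experiments has not been determined before. Serving many decision makers with one report is also the theme of Andrews and Shapiro (2021) and, in online forecasting, of Kleinberg, Paes Leme, Schneider and Teng (2023).

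The closest antecedent of our two-treatment result is Donoho and Liu (1991), who build an estimator from tests by binary search and use it to obtain rates of convergence. We borrow that idea. The new feature is a search order that loses only a constant in any single experiment, even when some costs are far easier than others. The construction giving the factor $K$ is in the spirit of adversary arguments for query problems (Aaronson 2006), and the question resembles that of black-box reductions in mechanism design (Chawla, Immorlica and Lucier 2012). Section 5 uses two standard tools: medians of independent estimates (Nemirovsky and Yudin 1983) and second moments of mixture likelihood ratios (Ingster and Suslina 2003).

Section 2 defines the problem. Sections 3 and 4 treat arbitrary experiments with two and with several treatments, and Section 5 treats random samples. All proofs are in Section 7.

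## 2 Treatment Assignment with Costs

### 2.1 Tailored Rules

The planner observes $Z\sim P_\theta$, $\theta\in\Theta$, and chooses a treatment in $\{0,1,\dots,K\}$. Treatment $j$ has welfare $g_j(\theta)$ and known cost $c_j$, both measured relative to treatment 0, so $g_0=c_0=0$. Any covariate is held fixed, as in Hirano and Porter. We assume throughout that
$$|g_j(\theta)|\le M\quad\text{for all }j\text{ and }\theta,$$
for some finite $M$. None of our constants depends on $M$.

The regret of treatment $a$ is
$$L(a,\theta,c)=\max_{0\le j\le K}\{g_j(\theta)-c_j\}-\{g_a(\theta)-c_a\}.$$
For $K=1$ this is Hirano and Porter's Loss C with contrast $g_1-c_1$. A rule $\delta$ is a possibly randomized choice based on $Z$, and its risk is $R(\delta,\theta,c)=E_\theta L(\delta,\theta,c)$. Define
$$V(c)=\inf_\delta\sup_\theta R(\delta,\theta,c),\qquad V=\sup_{c\in\mathbb R^K}V(c).$$
In $V(c)$ the rule may be tailored to $c$.

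### 2.2 Plug-in Rules

An estimator $\hat g$ is a possibly randomized function of $Z$ with values in $\mathbb R^K$, and we put $\hat g_0=0$. Its plug-in rule $\hat\delta_c$ maximizes $\hat g_j-c_j$, breaking ties toward the lowest index. The best guarantee that an estimator can give to all planners is
$$V^P=\inf_{\hat g}\sup_{c}\sup_\theta R(\hat\delta_c,\theta,c).$$
Clearly $V\le V^P$. When $Z$ is a random sample of size $n$ from a fixed model, we write $V_n$ and $V^P_n$.

## 3 Two Treatments in Arbitrary Experiments

Let $K=1$ and write $g=g_1$. The plug-in rule treats when $\hat g>c$. It is monotone in the cost for every realization of the data, whereas tailored rules need not be. Our first result bounds the price of this restriction.

**Theorem 1.** *Let $K=1$ and let $g$ be bounded. For every experiment and every $\varepsilon>0$, there is an estimator such that*
$$\sup_\theta R(\hat\delta_c,\theta,c)\le 21\,V(c)+\varepsilon\qquad\text{for all }c\in\mathbb R.$$

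The estimator runs a binary search over costs, consulting a nearly minmax rule at each step. All these rules use the same data, so their errors may be arbitrarily dependent. The search consults the most reliable rule available and, among equally reliable rules, the one nearest the middle of the current interval.

Theorem 1 also shows that treatment choice at all costs is never much easier than estimation.

**Corollary 1.** *For $K=1$ and bounded $g$,*
$$V\le\inf_{\hat g}\sup_\theta\sup_{t>0}\ t\,P_\theta\big(|\hat g-g(\theta)|\ge t\big)\le 42\,V.$$

The factor in Theorem 1 cannot be replaced by one.

**Example 1.** Let $\Theta=\{-1,0,1\}$, $g(\theta)=\theta$ and $0<p<1/2$. Under $\theta=0$ the observation is a symbol $\alpha$. Under $\theta=\pm1$ it is $\alpha$ with probability $p$, another symbol $\beta$ with probability $p$, and otherwise $\theta$ itself.

**Proposition 1.** *In Example 1,*
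$$V\le p,\qquad V^P\ge\frac{3p}{2}\cdot\frac{1-\sqrt p}{1+\sqrt p}.$$

## 4 Several Treatments in Arbitrary Experiments

One can apply Theorem 1 to each contrast separately and add up the possible mistakes. This loses a factor proportional to $K$. The next result shows that no method of estimation does better in general.

**Theorem 2.** *Let $K\ge1$.*

*(a) In every experiment with bounded contrasts, $V^P\le 84K\,V$.*

*(b) For every $\varepsilon>0$ there is an experiment, with finite parameter and sample spaces, in which $V\le1+\varepsilon$ and $V^P\ge K-\varepsilon$.*

In the experiment of part (b), the data usually reveal the state. Occasionally they leave two candidates, whose separation lies on one of $K$ very different scales. A planner who knows her costs can arrange to pay for ambiguity on at most one scale. An estimator must resolve the ambiguity without knowing the costs, and some planner then pays on all $K$ scales.

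## 5 Random Samples and Gaussian Shift Experiments

### 5.1 Two Models

In both models of this section there is an unknown effect size $s\in[0,1]$, and each treatment $j\ge1$ has one of three types. One observation consists of independent variables $Y,X_1,X_1',\dots,X_K,X_K'$. The mean of $Y$ is $s$, and the other means are as follows.

| Type of $j$ | $g_j$ | Mean of $(X_j,X_j')$, Bernoulli model | Mean of $(X_j,X_j')$, Gaussian model |
|---|---|---|---|
| ordinary | $s$ | $(s^2,s^2)$ | $(\tau s,0)$ |
| ineffective | $0$ | $(0,s^2)$ | $(0,0)$ |
| exceptional | $s$ | $(0,0)$ | $(0,s)$ |

Two kinds of configuration are allowed:

1. One treatment is exceptional and the others are ordinary.
2. The treatments in a set $B$ with $|B|\le\ell$ are ineffective and the others are ordinary.

The parameter consists of $s$ and the configuration.

In the *Bernoulli model* all variables are binary and $\ell=K$. In the *Gaussian model* they are normal with variance one, and
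$$\tau^4=\tfrac13\log(K/80),\qquad \ell=16e^{\tau^2}.$$
Neither model depends on $n$.

### 5.2 Bounds on Regret

**Theorem 3.** *(a) Let $K\ge2$ and $q=2\max\{2,\lceil\log_2K\rceil\}-1$. In every random sampling model with bounded contrasts, $V^P_{qn}\le504\,V_n$ for all $n$. Consequently,*
$$\limsup_{n\to\infty}\sqrt n\,V_n^P\le504\sqrt{2\log_2K+1}\ \limsup_{n\to\infty}\sqrt n\,V_n.$$

*(b) Let $K>80$. In the Bernoulli model,*
$$\sup_n\sqrt n\,V_n\le2,\qquad\liminf_{n\to\infty}\sqrt n\,V_n^P\ge\frac{\sqrt{\log(K/80)}}{28}.$$

Thus $\sqrt{\log K}$ is the exact order of the largest possible gain in root-$n$ problems. The sample inflation in (a) is also of the right order. If, in the Bernoulli model, $V^P_{q'n}\le CV_n$ for all large $n$, then $q'\ge\log(K/80)/(56C)^2$.

The Bernoulli model is irregular at $s=0$. The Gaussian model is a shift experiment with identity information matrix, and its welfare contrasts are linear in the mean:
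$$g_j=E X_j/\tau+E X_j'.$$
Its parameter set, however, is a finite union of line segments, whereas Hirano and Porter's is open.

**Theorem 4.** *In the Gaussian model, for $K\ge2000$ and $n\ge\sqrt{\log K}$,*
$$\sqrt n\,V_n\le7,\qquad\sqrt n\,V_n^P\ge\frac{\{\log(K/80)\}^{1/4}}{22}.$$

Both lower bounds use only states with $s$ of order $n^{-1/2}$, so they persist under localization at $s=0$.

The two models work in the same way. An exceptional treatment resembles the most extreme of many ineffective ones. An estimator that credits the former will therefore often credit one of the latter. The planner can avoid this difficulty. If an exceptional treatment exists, all alternatives are equally effective, and only the cheapest matters. She can give the benefit of the doubt to that treatment alone, but to identify it she needs the costs.

The lower bounds use just one property of plug-in rules: making other treatments cheaper never moves the choice from an alternative back to treatment 0. They hold for any family of rules with this property for each realization of the data and the randomization. It is a relative of the independence condition that Chernoff (1954) observed minmax regret to violate.

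## 6 Conclusion

With two treatments and bounded contrasts, the optimality of plug-in rules extends to every experiment up to a constant factor. With many treatments it does not. In the worst case over costs, tailoring can reduce regret by a factor of order $K$ in general and of order $\sqrt{\log K}$ in root-$n$ problems, and by no more.

These are statements about orders, and we have not optimized the constants. The best factor in Theorem 1 is located only between 3/2 and 21. We also do not know whether the exponent 1/4 in Theorem 4 can be raised toward the upper limit 1/2 given by Theorem 3.

## 7 Appendix: Proofs

**Proof of Theorem 1.** The two losses are $(g-c)_+$ and $(c-g)_+$. Hence the risk of a fixed rule, and also $V(c)$, are 1-Lipschitz in $c$.

*Construction.* Let $\eta=\varepsilon/43$, choose $M'\in\eta\mathbb Z$ with $M'>M$, and take the grid $\eta\mathbb Z\cap[-M',M']$. For each interior grid point $u$, let $r(u)$ be the smallest integer power of 2 that is at least $V(u)+\eta$. Choose a rule whose maximum risk at cost $u$ is at most $r(u)$, and let $D_u\in\{0,1\}$ be its realized decision. Then
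$$P_\theta(D_u=1)\le\frac{r(u)}{u-g(\theta)}\qquad\text{if }u>g(\theta).\tag{1}$$

Start from $(a,b)=(-M',M')$. While the open interval $(a,b)$ contains a grid point, do the following.

- Among its grid points with the smallest value of $r$, query the point $u$ nearest to $(a+b)/2$, taking the smaller in a tie.
- Set $a=u$ if $D_u=1$, and set $b=u$ if $D_u=0$.

Let $\hat g$ be the final value of $b$.

*Risk at a grid point.* Fix $\theta$ and an interior grid point $c$. We claim that $R(\hat\delta_c,\theta,c)\le10.4\,r(c)$. Suppose first that $g=g(\theta)<c$. Put $t=c-g$ and $m=g+t/2$.

Consider a deterministic reference search. It uses the same query rule, sets $a=u$ when $u<m$, sets $b=u$ when $u>c$, and stops at the first query $u_0\in[m,c]$. Until it stops, $a<m<c<b$. The point $c$ therefore remains available, so $u_0$ exists and every reference query has $r(u)\le r(c)$. Let $U$ be the set of reference queries exceeding $c$.

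Suppose $D_u=0$ for all $u\in U\cup\{u_0\}$. The actual search then either leaves the reference path by setting $b=u$ at a query $u<m$, or follows that path and sets $b=u_0$. In both cases $\hat g\le c$. By (1),
$$R(\hat\delta_c,\theta,c)=t\,P_\theta(\hat g>c)\le2r(c)+\sum_{u\in U}\frac{t\,r(u)}{u-g}.\tag{2}$$

Fix a power $\rho$ of 2, and let $z_1<\dots<z_h$ be the points of $U$ at which $r=\rho$. They were queried in decreasing order. Let $2\le k<h$. When $z_k$ was queried, the interval contained $z_{k-1}$ and satisfied $a<m$ and $b\le z_{k+1}$. Since $z_k$ was at least as near the midpoint as $z_{k-1}$, we have $a+b\ge z_k+z_{k-1}$. It follows that
$$z_{k+1}-m\ge(z_k-m)+(z_{k-1}-m).$$
Every $z_k-m$ is at least $t/2$. By induction, $z_k-g\ge(1+F_k)t/2$, where $F_1=F_2=1$ and $F_{k+1}=F_k+F_{k-1}$.

The first six terms of $\sum_k(1+F_k)^{-1}$ total less than $1.862$. The remaining terms total less than $3/13$, because $F_7=13$ and $F_{k+1}\ge\frac32F_k$ for $k\ge2$. The series is thus below $2.1$, and these points contribute at most $4.2\rho$ to (2). Summing over $\rho=r(c),r(c)/2,\dots$ gives the bound $(2+8.4)\,r(c)$.

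If $g>c$, reflect the argument. The reference search stops at $u_0\in[c,(c+g)/2]$, and $U$ consists of its queries below $c$. If $D_u=1$ on $U\cup\{u_0\}$, the final $a$ is at least $c$, so $\hat g>c$. The rest is unchanged, since the tie-breaking convention was not used. If $g=c$, the risk is zero. This proves the claim.

*Other costs.* If $c<-M'$ or $c\ge M'$, the plug-in decision is always correct. Otherwise let $u$ be the largest grid point not exceeding $c$. Since $\hat g$ lies on the grid, $\hat\delta_c=\hat\delta_u$. The risk at cost $u$ is zero if $u=-M'$, and is otherwise at most $20.8\,(V(u)+\eta)$. The Lipschitz bounds now give
$$R(\hat\delta_c,\theta,c)\le20.8\,(V(c)+2\eta)+\eta\le21V(c)+\varepsilon.\qquad\square$$

**Proof of Corollary 1.** A wrong plug-in decision at cost $c$ implies $|\hat g-g|\ge|c-g|$, which gives the first inequality. For the second, take the estimator of Theorem 1 and put $\kappa=21V+\varepsilon$. Apply the risk bound at cost $g(\theta)-t$, and at costs increasing to $g(\theta)+t$. This gives, for all $\theta$ and $t>0$,
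$$P_\theta(\hat g-g\le-t)\le\kappa/t,\qquad P_\theta(\hat g-g\ge t)\le\kappa/t.\tag{3}$$
Add these bounds and let $\varepsilon\to0$. $\square$

**Proof of Proposition 1.** For $|c|\ge1$ a constant rule has zero regret. For $|c|<1$, act optimally when $\theta$ is revealed, and otherwise proceed as follows.

- If $c<0$, treat after $\alpha$, and treat with probability $|c|$ after $\beta$.
- If $c\ge0$, do not treat after $\alpha$, and treat with probability $1-c$ after $\beta$.

The risk is zero at $\theta=0$ and $p(1-c^2)$ at $\theta=\pm1$. Hence $V\le p$.

Now take an estimator whose plug-in risks are all at most $W$. Put $G_z(c)=P(\hat g>c\mid Z=z)$ and $\eta=\sqrt p$. State 0 gives $G_\alpha(-\eta)\ge1-W/\eta$ and $G_\alpha(\eta)\le W/\eta$. Also $G_\beta(-\eta)\ge G_\beta(\eta)$. Adding the risks at $(\theta,c)=(-1,-\eta)$ and $(1,\eta)$,
$$2W\ge(1-\eta)p\,\{G_\alpha(-\eta)+G_\beta(-\eta)+2-G_\alpha(\eta)-G_\beta(\eta)\}\ge3(1-\eta)p-2\eta W.$$
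Rearranging gives the result. $\square$

**Proof of Theorem 2.**

(a) Fix $j\ge1$. If every alternative other than $j$ costs more than $M$, each of them is worse than treatment 0 in every state. Replacing such choices by 0 can only lower regret. The two-treatment problem with contrast $g_j$ therefore has minmax regret at most $V$ at every cost. So there is an estimator $\hat g_j$ whose error $e_j=\hat g_j-g_j$ satisfies (3). Put $e_0=0$.

Fix $\theta$ and $c$, let $j^*$ be optimal, and put $\Delta_j=L(j,\theta,c)$. Choosing $j$ requires $e_j-e_{j^*}\ge\Delta_j$. When $\Delta_j>0$, this has probability at most $4\kappa/\Delta_j$ by (3). At most $K$ treatments are suboptimal, so the risk is at most $4K\kappa$. Let $\varepsilon\to0$.

(b) *The experiment.* Take an integer $N>2K^2$. For $j=1,\dots,K$ put
$$d_j=N^{5j},\qquad w_j=N^3d_j,\qquad t_j=Nw_j.$$
A *shift of type $j$* is the random vector $v$ with
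$$v_k=d_ju_k+t_j1(k=j),\qquad k=1,\dots,K,$$
where the $u_k$ are independent and uniform on $\{1,\dots,N^3\}$. All vectors have zeroth coordinate 0. Note that $t_j<v_j\le t_j+w_j$, and $0\le v_k\le w_j$ for $k\ne j$.

Let $\Lambda=\{1,\dots,H\}^K$ with $H=NK(t_K+w_K)$. There are two kinds of state.

- State $[x]$, for $x\in\Lambda$, has $g=x$. For each $j$, with probability $1/t_j$ the observation is the message $(j,x,x+v)$, where $v$ is a shift of type $j$.
- State $[y,j]$, for $y\in\Lambda$ and $1\le j\le K$, has $g=y$. With probability $N/w_j$ the observation is the message $(j,y-v,y)$, where $v$ is a shift of type $j$.

With the remaining probability, the observation reveals the state.

*A tailored rule.* Fix $c$. Let $\gamma(x)$ be the largest minus the second largest of the $K+1$ numbers $x_k-c_k$, counted with multiplicity. When the state is revealed, act optimally. After a message $(j,x,y)$, act optimally for $x$ if $\gamma(x)<d_j/2$, and optimally for $y$ otherwise. A treatment that is optimal for one of $x,y$ loses at most $t_j+w_j$ under the other.

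In state $[x]$, any positive loss is at least $\gamma(x)$. A message of type $j$ can therefore cause a loss only if
$$\gamma(x)\in[d_j/2,\ t_j+w_j].$$
These intervals are disjoint, because $N^5/2>N^4+N^3$ for $N\ge3$. At most one type contributes, so the risk is at most $(t_j+w_j)/t_j=1+1/N$.

In state $[y,j]$, a loss requires $\gamma(y-v)<d_j/2$. Then for some pair $k>l\ge0$, the numbers $y_k-v_k-c_k$ and $y_l-v_l-c_l$ differ by less than $d_j/2$. Given the other coordinates of $u$, this holds for at most one value of $u_k$. There are at most $K^2$ pairs, so the risk is at most
$$\frac N{w_j}\,(t_j+w_j)\,\frac{K^2}{N^3}=\frac{K^2(N+1)}{N^2}\le1.$$
Hence $V\le1+1/N$.

*Plug-in rules.* Take an estimator whose plug-in risks are all at most $W$. After a message $(j,x,y)$, let $A$ be the event that
$$\hat g_j-y_j+w_j\ge\hat g_k-y_k\qquad\text{for all }k\in\{0,\dots,K\}\setminus\{j\}.$$
Let $f_j(x,v)$ be its probability given the message $(j,x,x+v)$.

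In state $[y,j]$, use the costs $c_j=y_j-w_j$ and $c_k=y_k$ for $k\ne j$. Every treatment other than $j$ loses $w_j$, and $j$ is not chosen when $A$ fails. Therefore
$$W\ge N\{1-E_vf_j(y-v,v)\}.\tag{4}$$

In state $[x]$, use the costs $c_k=x_k+t_k-2w_k$ for $k\ge1$. Treatment 0 is optimal, and treatment $j$ loses $t_j-2w_j$. After a message of type $j$, on the event $A$, every $k\neq j$ satisfies
$$(\hat g_j-c_j)-(\hat g_k-c_k)\ge-w_j+v_j-v_k-(t_j-2w_j)+(c_k-x_k)>0.$$
So $j$ is chosen, and
$$W\ge(1-2/N)\sum_{j=1}^KE_vf_j(x,v).\tag{5}$$

For each shift $v$, the fraction of $\Lambda$ lying outside $\Lambda-v$ is at most $\sum_kv_k/H\le1/N$. The averages of $f_j(\cdot,v)$ over $\Lambda$ and over $\Lambda-v$ thus differ by at most $1/N$. Average (4) over $y$ and (5) over $x$ to obtain
$$W\ge K\Big(1-\frac2N\Big)\Big(1-\frac{W+1}N\Big).$$
Either $W>K$, or this gives $W\ge K(1-2/N)\{1-(K+1)/N\}$. Taking $N$ large completes the proof. $\square$

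The lower bounds in Section 5 come from one lemma. In either model, fix $n$ and $s\in(0,1]$. Let $Z_j$ be the $n$ observations on $(X_j,X_j')$. Let $Q_1,Q_2,Q_3$ be its laws when $j$ is ordinary, ineffective and exceptional, respectively.

**Lemma 1.** *Suppose $Q_3\ll Q_2\ll Q_1$, and put*
$$J_1=\int\Big(\frac{dQ_2}{dQ_1}\Big)^2dQ_1,\qquad J_2=\int\Big(\frac{dQ_3}{dQ_2}\Big)^2dQ_2.$$
*If $K\ge80J_1J_2^2$ and $\ell\ge16J_2$, then $V_n^P\ge s/16$.*

**Proof.** Take an estimator whose plug-in risks are all at most $W$, and let $\hat S=\{j\ge1:\hat g_j>s/2\}$. For $T\subset\{1,\dots,K\}$, let $c^T$ assign cost $s/2$ to the treatments in $T$ and $3s/2$ to the other alternatives.

Suppose $i$ is exceptional and the costs are $c^{\{i\}}$. Any choice other than $i$ loses at least $s/2$, and choosing $i$ requires $i\in\hat S$. Hence, in this state,
$$P_\theta(i\notin\hat S)\le2W/s.\tag{6}$$
Suppose instead that $B$ is the ineffective set, with $|B|\le\ell$, and the costs are $c^B$. Any choice other than 0 loses $s/2$, and 0 is not chosen if $\hat S$ meets $B$. Hence, in this state,
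$$P_\theta(\hat S\cap B\ne\emptyset)\le2W/s.\tag{7}$$

Put $\pi=4J_2/K$, which is less than one since $J_1,J_2\ge1$. We compare three laws. The observations on $Y$ have the same distribution under each.

- Under $P$, each $j$ belongs to $B$ independently with probability $\pi$. Then $Z_j\sim Q_2$ for $j\in B$, and $Z_j\sim Q_1$ otherwise.
- Under $P'$, draw from $P$, choose $i$ uniformly and independently, add $i$ to $B$, and redraw $Z_i$ from $Q_3$.
- Under $P''$, choose $i$ uniformly and draw from the state in which $i$ is exceptional.

Markov's inequality gives $P(|B|>\ell)\le4J_2/\ell\le1/4$. With (7), this yields
$$P(\hat S\cap B\ne\emptyset)\le2W/s+1/4.$$

Recall that total variation distance is at most half the standard deviation of the likelihood ratio. For the pair $(Z,B)$, the likelihood ratio of $P'$ to $P$ is
$$\frac1K\sum_{j=1}^K\frac{1(j\in B)}{\pi}\,\frac{dQ_3}{dQ_2}(Z_j).$$
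Under $P$ the summands are independent, with mean 1 and second moment $J_2/\pi$. The ratio has variance at most $J_2/(\pi K)=1/4$, so the two laws of $(Z,B)$ are within $1/4$ in total variation.

Next compare the laws of $(Z,i)$ under $P'$ and $P''$. Given $i$, they differ only in that the other $K-1$ coordinates have law $(1-\pi)Q_1+\pi Q_2$ under $P'$ and $Q_1$ under $P''$. Under $P''$ the likelihood ratio has variance
$$\{1+\pi^2(J_1-1)\}^{K-1}-1\le\exp(16J_1J_2^2/K)-1\le e^{1/5}-1<1/4.$$
These laws are also within $1/4$ in total variation.

Since $i\in B$ under $P'$, the two comparisons and (6) give
$$\frac{2W}s+\frac14\ge P(\hat S\cap B\ne\emptyset)\ge P'(i\in\hat S)-\frac14\ge P''(i\in\hat S)-\frac12\ge\frac12-\frac{2W}s.$$
Thus $W\ge s/16$. $\square$

**Proof of Theorem 3.**

(a) Write $q=2k-1$, so that $k\ge2$ and $2^k\ge K$. Split the sample into $q$ blocks of size $n$. On each block compute the estimators from the proof of Theorem 2(a), with independent randomization. They satisfy (3) with $\kappa=21V_n+\varepsilon$. Let $\hat g_j$ be the median across blocks, with error $e_j$.

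If $e_j\ge t$, at least $k$ blocks have error at least $t$, and similarly for $e_j\le -t$. Since $\binom qk\le4^{k-1}$,
$$P_\theta\big(\max_j|e_j|\ge t\big)\le2K\,4^{k-1}(\kappa/t)^k\le\tfrac12(8\kappa/t)^k.$$
Integrating gives $E_\theta\max_j|e_j|\le8\kappa+4\kappa/(k-1)\le12\kappa$. The plug-in loss is at most $2\max_j|e_j|$ at every cost, so $V^P_{qn}\le24\kappa$. Let $\varepsilon\to0$.

For the limit statement, use blocks of size $\lfloor n/q\rfloor$ and note that $q\le2\log_2K+1$.

(b) For $s<1$, the law $Q_2$ is $Q_1$ conditioned on an event of probability $(1-s^2)^n$, and $Q_3$ is obtained from $Q_2$ in the same way. Thus $J_1=J_2=(1-s^2)^{-n}$. Choose $s\in(0,1)$ with $(1-s^2)^{-3n}=K/80$. Lemma 1 applies, and $ns^2\to\frac13\log(K/80)$. The lower bound follows because $16\sqrt3<28$.

For the upper bound, fix $c$ and let $j_0$ be a cheapest treatment in $\{1,\dots,K\}$. Let $\hat s$ be the sample mean of $Y$. Say that $j$ is *credited* if $X_j=1$ in at least one observation. Credit $j_0$ also if $X'_{j_0}=0$ in all observations. Put $\tilde g_j=\hat s$ for credited treatments and $\tilde g_j=0$ for the rest, including treatment 0. Choose a maximizer of $\tilde g_j-c_j$.

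Every state has an optimal treatment $j^*$ that is 0, is $j_0$, or is not exceptional. Indeed, if an exceptional treatment exists, then $g_j=s$ for all $j\geq1$, so 0 or $j_0$ is optimal. The loss is at most
$$(g_{j^*}-\tilde g_{j^*})_++\max_j(\tilde g_j-g_j)_+.\tag{8}$$

The first term vanishes if $g_{j^*}=0$. Otherwise $j^*$ is ordinary, or it is exceptional and equal to $j_0$. In either case it is credited with probability at least $1-(1-s^2)^n$. So the first term has mean at most $E(s-\hat s)_++s(1-s^2)^n$.

The only ineffective treatment that can be credited is $j_0$, and this happens with probability $(1-s^2)^n$. So the second term has mean at most $E(\hat s-s)_++s(1-s^2)^n$. The risk is therefore at most
$$E|\hat s-s|+2se^{-ns^2}\le\frac{1}{\sqrt n}\Big(\frac12+\frac2{\sqrt{2e}}\Big)<\frac2{\sqrt n}.\qquad\square$$

**Proof of Theorem 4.** Since $K\ge2000$, we have $\tau\ge1$. Take $s=\tau/\sqrt n$, which is at most one. Then $J_1=e^{\tau^4}$ and $J_2=e^{\tau^2}$. Thus $\ell=16J_2$ and $80J_1J_2^2\le80e^{3\tau^4}=K$. Lemma 1 gives $\sqrt n\,V_n^P\ge\tau/16$, and the lower bound follows because $16\cdot3^{1/4}<22$.

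For the upper bound, define $j_0$, $j^*$ and $\hat s$ as in the preceding proof. With bars denoting sample means, maximize $\tilde g_j-c_j$, where $\tilde g_0=0$ and
$$\tilde g_{j_0}=\bar X_{j_0}/\tau+\bar X'_{j_0},\qquad\tilde g_j=\min\{\hat s,\bar X_j/\tau\}\quad(j\ne0,j_0).$$
Let $\xi_j=\bar X_j-E\bar X_j$ and $\xi_0=0$. Let $B$ be the ineffective set, which may be empty.

For $j\ne0,j_0$ there are three bounds.

- If $j$ is not exceptional, then $g_j=\min\{s,E\bar X_j/\tau\}$, so $g_j-\tilde g_j\le(s-\hat s)_++|\xi_j|/\tau$.
- If $j\notin B$, then $\tilde g_j-g_j\le\hat s-s$.
- If $j\in B$, then $\tilde g_j-g_j\le\xi_j/\tau$.

Hence (8) is at most
$$|\tilde g_{j_0}-g_{j_0}|+|\hat s-s|+|\xi_{j^*}|/\tau+\max_{j\in B}|\xi_j|/\tau,$$
where an empty maximum is zero. The estimate $\tilde g_{j_0}$ is unbiased with variance at most $2/n$. The usual bound on Gaussian maxima gives $E\max_{j\in B}|\xi_j|\le\sqrt{2\log(2\ell)/n}$. Since $\log(2\ell)=\tau^2+\log32$, the risk multiplied by $\sqrt n$ is at most
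$$\sqrt2+1+1+\sqrt{2+2\log32}<7.\qquad\square$$
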